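# Stable High Breakdown Regression using Mixtures of Trimmed Fits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how stable a high breakdown regression estimator can be. For a fixed design we find the smallest Lipschitz constant, in the responses, of an equivariant estimator that resists $k$ outlying responses. It follows that an equivariant estimator whose breakdown point exceeds 1/3 at all designs in general position cannot stay stable under all the contamination it resists.

For every $\alpha<1/2$ we then construct a regression, scale and carrier equivariant estimator with breakdown point above $\alpha$. It is stable at all data sets, contaminated or not, at which two quantiles of the projected carriers are comparable to a Euclidean norm. With $p$ coefficients, replacing one of $n$ cases moves the estimate by $O(\sqrt p/n)$ residual scales. Shifting the responses moves it by at most a constant multiple of the root mean square shift. The constants depend on neither $n$ nor $p$, and both orders are optimal. The estimator is also Hölder continuous in the carriers, and no moments are required. The construction is explicit but not computationally efficient.

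*Keywords:* Bounded Influence, Breakdown Point, Least Trimmed Squares, Lipschitz Continuity, Robust Regression.

## 1 Introduction

We work with the linear model
$$y_i=x_i^t\theta+e_i,\qquad i=1,\dots,n,$$
where the carriers $x_i\in\mathbb R^p$ may include a constant. The least squares (LS) estimator reacts little to small changes in the responses, but one outlier can ruin it. The Least Median of Squares and Least Trimmed Squares (LTS) estimators of Rousseeuw (1984) resist almost 50% of outliers, but they can jump when a single observation is slightly altered (Hettmansperger and Sheather 1992, Ellis 1998). Whether such behavior is the price of a high breakdown point has long been debated (see Stefanski 1991, Rousseeuw 1994).

Croux, Van Aelst and Dehon (2003) looked for an estimator that has both virtues for arbitrary carrier distributions. They derived one from S-estimators of scatter and compared its stability with that of other methods by moving one observation at a time. They attributed its good performance to its smooth and bounded influence function. Davies (1993) had constructed a high breakdown functional that is Lipschitz at models with normal errors, and Simpson and Yohai (1998) proved the stability of one-step GM-estimators near the model.

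These guarantees are local. They do not cover a sample in which two fits compete, and contamination can produce such samples. This leaves two questions. Can an equivariant high breakdown estimator be stable at contaminated data as well? And how does the cost depend on the breakdown point and on the dimension?

Theorem 1 gives the exact cost of a breakdown point for a fixed design. Theorem 2, the main result, gives a fully equivariant estimator that is stable throughout a contamination neighborhood, under a quantile condition on the carriers. Its bounds for shifted responses and for a replaced case have the best order that any regression equivariant estimator, robust or not, can achieve. The idea is to replace the single LTS fit by a probability distribution over fits. Rewarding the dispersion of this distribution makes the problem strongly convex in its mean.

Several ingredients come from earlier work.

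- Cohen et al. (2022) used Kirszbraun's extension theorem to obtain Lipschitz decoders in compressed sensing. Theorem 1 is the regression counterpart, and its objective function is a variant of the constructive extensions of Bauschke and Wang (2010) and Azagra et al. (2021). Those methods need a Euclidean structure fixed in advance, which equivariance forbids once the carriers can change.
- Averaging over trimming levels was used by Brown et al. (2023, 2024) to stabilize covariance and LS estimates for differential privacy, for data with few large leverages or residuals.
- Averaging over subsamples goes back to Breiman (1996). Soloff et al. (2024) proved that it gives stability on average over the deleted case, whereas we need the worst case.

Closely related is the work of Iverson et al. (2026), who study how much an estimator of a mean moves when part of a clean Gaussian sample is replaced. We know of no earlier equivariant high breakdown regression estimator with influence of order $\sqrt p/n$ uniformly over contaminated samples.

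Section 2 treats a fixed design. The functional is defined in Section 3, and its stability is stated in Section 4. Section 5 derives bounds on bias and variance, Section 6 gives an example and Section 7 concludes. All proofs are in the Appendix.

## 2 The price of a breakdown point

Let $X$ be the matrix with rows $x_i^t$ and $Y$ the vector of responses. For $v\in\mathbb R^N$ write $\|v\|^2=N^{-1}\sum v_i^2$, and let $|\cdot|$ be the Euclidean norm on $\mathbb R^p$. An estimator is regression and scale equivariant if
$$\hat\theta(X,cY+Xb)=c\,\hat\theta(X,Y)+b$$
for all $c\in\mathbb R$ and $b\in\mathbb R^p$. It is carrier equivariant if $\hat\theta(XM,Y)=M^{-1}\hat\theta(X,Y)$ for nonsingular $M$. It *resists $k$ responses* if it stays bounded when any $k$ entries of $Y$ are replaced.

Call $(\theta,z)$ a *candidate with coverage $h$* if $z_i=x_i^t\theta$ for at least $h$ indices $i$. Minimizing $\|Y-z\|^2$ over the candidates gives LTS. We minimize instead
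$$\Phi(\pi)=\|Y-E_\pi z\|^2+E_\pi\|Y-z\|^2-\Gamma(\mathrm{Cov}_\pi\,\theta)\tag{2.1}$$
over the finitely supported distributions $\pi$ on the candidates. The reward $\Gamma$ satisfies

**(R)** $\Gamma$ is a nonnegative, superadditive and positively homogeneous function on the positive semidefinite matrices, and $\Gamma(bb^t)\ge\kappa|b|^2$ for some $\kappa>0$.

If $\inf\Phi>-\infty$, then $E_\pi\theta$ has the same limit along all minimizing sequences (Lemma 1). We call this limit the *mixture fit*.

For $k<n/2$ put
$$\lambda_k^2=\min_{|b|=1}\ \min_{\#I=n-2k}\ \frac1n\sum_{i\in I}(x_i^tb)^2 .$$

**Theorem 1.** *Let $\lambda_k>0$. If a regression and scale equivariant estimator resists $k$ responses and satisfies*
$$|\hat\theta(X,Y)-\hat\theta(X,Y')|\le L\|Y-Y'\|\quad\text{for all }Y,Y',$$
*then $L\ge1/\lambda_k$. The mixture fit with coverage $n-k$ and $\Gamma(V)=\lambda_k^2\operatorname{tr}V$ is such an estimator, with $L=1/\lambda_k$.*

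In coordinates where $X^tX/n=I$, the estimator is also carrier equivariant and LS has $L=1$. The factor $1/\lambda_k$ is then the exact loss of stability relative to LS.

**Corollary 1.** *Let $p\ge2$, and let a regression and scale equivariant estimator resist $k<n/2$ responses at every design in general position. Starting from any such design, replacing $n-2k$ carriers can make its Lipschitz constant in the responses arbitrarily large.*

Thus a breakdown point $\alpha$ allows stability under a fraction $\varepsilon$ of contamination only if $\varepsilon\le1-2\alpha$. With $\varepsilon=\alpha$ this means $\alpha\le1/3$. Section 5 shows that the threshold is sharp.

## 3 The functional

For a real random variable $U$, let $Q_t(U)$ be the smallest $q\ge0$ with $P(|U|\le q)\ge t$, and put
$$A_t(U)=\int_0^tQ_u(U)\,du .$$
A vector is identified with a uniformly chosen entry, and squares of vectors are taken entrywise.

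Fix $0<\alpha<1/2$ and $0<\gamma<1-2\alpha$, and set
$$\delta=(1-2\alpha-\gamma)/13,\qquad a_j=1-\alpha-j\delta,\qquad g_j=1-2\alpha-j\delta .$$
Then $a_i+a_j-1=g_{i+j}$ and $g_{13}=\gamma$. The functional is defined on the set $\mathcal D$ of distributions $H$ of $(x,y)$ with $P(x^tb=0)<\gamma$ for all $b\ne0$. The bounds use a quantitative form of this condition:

**(G)** $\ \lambda|b|\le Q_\gamma(x^tb)$ and $Q_{1-2\alpha}(x^tb)\le|b|$ for all $b\in\mathbb R^p$.

By compactness, every $H\in\mathcal D$ satisfies (G) for some $0<\lambda\le1$ after rescaling the carriers. Because the functional is equivariant, (G) may be checked in any linear coordinates. The definition below uses neither these coordinates nor $\lambda$.

We need two residual scales,
$$\sigma(H)=\inf_\theta Q_{1-\alpha}(y-x^t\theta),\qquad s(H)=\frac1\delta\int_{a_1}^{a_0}\inf_\theta A_t(y-x^t\theta)\,dt\ \le\ \sigma(H).$$

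Draw $m$ independent cases $Z=(X,Y)$ from $H$. The largest difference between the empirical and the true probability of a slab in $\mathbb R^{p+1}$ has expectation at most $C_0\sqrt{p/m}$, where $C_0$ is an absolute constant (Vershynin 2018, Theorem 8.3.23). We take $m=\lceil(4C_0/\delta)^2p\rceil$.

*The fit to $Z$.* For $0\le\tau\le\delta$ define
$$c_\tau(X)=\inf_b\frac{E\,A_{g_9+\tau}\big((Xb)^2\big)}{A_{g_6-\tau}\big(E(Xb)^2\big)},\qquad \Gamma_\tau(V)=\frac\delta4\,c_\tau(X)\,A_{g_8+\tau}(\operatorname{diag}XVX^t).\tag{3.1}$$
The infimum runs over the finitely supported random vectors $b$ that are not identically zero, and $E$ averages over $b$. Thus $\Gamma_\tau$ rewards a trimmed mean of the variances of the fitted values. Let $B_\tau(Z)$ be the mixture fit with coverage $(a_3-\tau)m$ and reward $\Gamma_\tau$, and put
$$B(Z)=\frac1\delta\int_0^\delta B_\tau(Z)\,d\tau .$$

*The weight of $Z$.* Let $\chi(v)=\min\{1,(2-|v|)_+\}$. Consider the functions $\chi(U/\nu)$ with $\nu>0$ and $\nu\ge\ell$, where either
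$$\begin{aligned}U&=x^tb\ \ (b\neq0),&\ell&=\tfrac14A_{g_{11}-\tau}(U),\quad\text{or}\\ U&=y-x^t\theta,&\ell&=\max\{s(H),\tfrac14A_{a_6-\tau}(U)\}.\end{aligned}\tag{3.2}$$
Let $D_\tau$ be the supremum, over these functions, of the absolute difference between their average over $Z$ and their mean under $H$. Put
$$\omega(Z,H)=\frac1\delta\int_0^\delta\chi(2D_\tau/\delta)\,d\tau .$$
This weight discards the subsamples that misrepresent $H$. The functional is
$$T(H)=\frac{E\,[\omega(Z,H)B(Z)]}{E\,\omega(Z,H)} .\tag{3.3}$$
Lemma 2 shows that it is well defined.

The estimator is $T$ at the empirical distribution. If that distribution is outside $\mathcal D$, we use LTS with coverage $\lceil(1-\alpha)n\rceil$, averaging over ties.

## 4 Stability and influence

From now on, $C$ denotes constants that depend only on $\alpha$ and $\gamma$.

**Theorem 2.** *The functional $T$ is regression, scale and carrier equivariant on $\mathcal D$. Let $H$ and $H'$ satisfy (G) with the same $\lambda$.*

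*(a) For every $\theta$,*
$$|T(H)-\theta|\le C\lambda^{-1}Q_{1-\alpha}(y-x^t\theta).$$

*(b) If the total variation distance between $H$ and $H'$ is at most $\varepsilon\le\delta$, then*
$$|T(H)-T(H')|\le C\lambda^{-2}\max\{\sigma(H),\sigma(H')\}\,\min\{\varepsilon\sqrt p,\sqrt\varepsilon\}.$$

*(c) If $H$ and $H'$ are the distributions of $(x,y)$ and $(x,y')$, then*
$$|T(H)-T(H')|\le C\lambda^{-2}\min\big\{(E|y-y'|^2)^{1/2},\ \sqrt p\,E|y-y'|\big\}.$$

*(d) If they are the distributions of $(x,x^t\theta+e)$ and $(x',x'^t\theta+e)$, then*
$$|T(H)-T(H')|\le C\lambda^{-3}Q_{1-\alpha}(e)\,(E|x-x'|^2)^{1/4}.$$

*Moreover, at every sample of size $n$ whose empirical distribution is in $\mathcal D$, the estimator stays bounded when at most $\alpha n$ cases are replaced arbitrarily.*

No regression model is assumed, and $H$ and $H'$ may both be empirical distributions of contaminated samples. For $n\ge1/\delta$, part (b) says that replacing any one case moves the estimate by $O(\sqrt p/n)$ residual scales, provided both samples satisfy (G). This covers the one-at-a-time changes studied by Croux et al. (2003). By (c), shifting one response by $d$ moves the estimate by $O(|d|\sqrt p/n)$.

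These orders cannot be improved, even by giving up robustness. For the first term in (c) this is Theorem 1 with $k=0$. For the other two it follows from the next result, a finite-sample analogue of the $\sqrt p$ bound for locally linear estimators (He and Simpson 1993).

**Theorem 3.** *Let $X^tX/n=I$ and let $\hat\theta$ be regression equivariant.*

*(a) If $|\hat\theta(Y)-\hat\theta(Y')|\le Ln^{-1}\sum_i|Y_i-Y_i'|$ for all $Y,Y'$, then $L\ge\sqrt p$.*

*(b) Let the errors be i.i.d. standard normal, and let $Y^{(i)}$ be $Y$ with the $i$th error redrawn. Then*
$$\max_iE|\hat\theta(Y)-\hat\theta(Y^{(i)})|^2\ge2p/n^2 .$$

## 5 Bias and variance

To cover a whole contamination neighborhood we leave some room in (G):

**(G$_\varepsilon$)** $\ \lambda|b|\le Q_{\gamma-\varepsilon}(x^tb)$ and $Q_{1-2\alpha+\varepsilon}(x^tb)\le|b|$ for all $b$.

**Corollary 2.** *Let $H_0$ be the distribution of $(x,x^t\theta+e)$, and suppose that it satisfies (G$_\varepsilon$) with $\varepsilon<\min(\alpha,\gamma)$. Then every distribution within total variation distance $\varepsilon$ of $H_0$ satisfies (G). Any two of them at distance $\eta$ obey*
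$$|T(H)-T(H')|\le C\lambda^{-2}Q_{1-\alpha+\varepsilon}(e)\min\{\eta\sqrt p,\sqrt\eta\}.$$
*If $e$ is symmetric given $x$, then $T(H_0)=\theta$.*

Suppose that the carriers give probability zero to every hyperplane through the origin. For any $\varepsilon<\min(\alpha,1-2\alpha)$ we can choose $\gamma>\varepsilon$, and (G$_\varepsilon$) then holds for some $\lambda$ after rescaling. So for $\alpha<1/3$ the functional is stable under every contamination fraction below $\alpha$, which matches Corollary 1.

**Corollary 3.** *Let the fixed carriers $x_1,\dots,x_n$ satisfy (G), let $n\ge1/\delta$, and let the errors be independent and symmetric. Given $|e_1|,\dots,|e_n|$, the estimator $\hat\theta$ is unbiased and*
$$E|\hat\theta-\theta|^2\le C\lambda^{-4}\,Q_{1-\alpha}(e_1,\dots,e_n)^2\,\frac pn .$$
*If the errors are $N(0,\sigma^2)$, then for every unit vector $v$ and every $t>0$,*
$$P\big(|v^t(\hat\theta-\theta)|>C\lambda^{-2}\sigma t/\sqrt n\big)\le2e^{-t^2/2}.$$

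Corollary 2 also applies with an empirical distribution as $H_0$. Under (G$_\varepsilon$), an adversary who sees the sample and replaces $\varepsilon n$ cases therefore adds at most $O(\min\{\varepsilon\sqrt p,\sqrt\varepsilon\})$ residual scales to the error.

## 6 Example

Take standard Gaussian carriers without intercept and fixed $p$, and let $k/n\to\alpha$. Define $q$ by $P(|N|\le q)=1-2\alpha$, where $N$ is standard normal. By the Glivenko–Cantelli theorem for slabs,
$$\lambda_k^2\to E\big[N^2\,1\{|N|\le q\}\big].$$
Table 1 gives the resulting loss of stability. It grows like $\sqrt{6/\pi}\,(1-2\alpha)^{-3/2}$ as $\alpha\to1/2$.

*Table 1: Smallest Lipschitz constant in the responses, relative to LS.*

| Breakdown point | 10% | 25% | 1/3 | 40% | 45% |
|---|---|---|---|---|---|
| $\lim1/\lambda_k$ | 1.7 | 3.7 | 7.1 | 15.4 | 43.6 |

Croux et al. (2003) recommended a 25% breakdown point for reasons of efficiency. Table 1 and Corollary 1 show that stability also favors a moderate choice.

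Condition (G$_\varepsilon$) holds with $\lambda$ independent of $p$ for many carriers, after rescaling. Let $x=u$ or $x=(1,u^t)^t$. It suffices that the projections $v^tu$, $|v|=1$, have uniformly bounded densities and are uniformly tight. This covers Gaussian, isotropic log-concave and multivariate Cauchy carriers. By the slab inequality of Section 3, the condition passes with high probability to samples of size a large constant times $p$, with a slightly smaller $\varepsilon$.

## 7 Conclusions

A high breakdown point does not force instability. For a fixed design its cost is exactly $1/\lambda_k$. Under (G), a fully equivariant estimator attains the optimal order of sensitivity to shifted responses and to a replaced case, with constants free of the dimension. For estimators whose breakdown point holds at all designs in general position, 1/3 is the limit up to which stability can last as long as boundedness.

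Several points remain open. We give no efficient algorithm for (3.3), and the constants in Theorem 2 have not been optimized. The exponent in Theorem 2(d) may not be the best possible. Finally, the dimension-free bias bound is of order $\sqrt\varepsilon$, whereas depth-based estimators attain order $\varepsilon$ at Gaussian models (Gao 2020). We do not know whether that order is compatible with Theorem 2(b).

## Appendix

We use some elementary facts. If $P(U\ne U')\le\eta$, then
$$Q_t(U')\le Q_{t+\eta}(U),\qquad A_t(U')\le A_{t+\eta}(U).\tag{A.1}$$
For any $U$ and $U'$,
$$Q_{t+u-1}(U+U')\le Q_t(U)+Q_u(U'),\qquad\delta Q_{t-\delta}(U)\le A_t(U)\le Q_t(U).\tag{A.2}$$
Also, $A_t(U)$ is the minimum of $E(w|U|)$ over weights $0\le w\le1$ with $Ew=t$. Hence $A_t$ is superadditive on nonnegative variables, and $|A_t(U)-A_t(U')|\le E|U-U'|$.

**Lemma 1.** *Assume (R) and $\Phi^*=\inf\Phi>-\infty$. Then $(E_\pi\theta,E_\pi z)$ tends to the same limit $(B,\zeta)$ along all minimizing sequences, and every $\pi$ satisfies*
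$$\Phi(\pi)\ge\Phi^*+\|E_\pi z-\zeta\|^2+\kappa|E_\pi\theta-B|^2.\tag{A.3}$$
*If the infimum is also finite for the responses $Y'$, with mixture fit $B'$, then $\kappa|B-B'|^2\le\|Y-Y'\|^2$.*

**Proof of Lemma 1:** Let $\pi_t=(1-t)\pi_0+t\pi_1$ and $b=E_{\pi_0}\theta-E_{\pi_1}\theta$. Then
$$\mathrm{Cov}_{\pi_t}\theta=(1-t)\mathrm{Cov}_{\pi_0}\theta+t\,\mathrm{Cov}_{\pi_1}\theta+t(1-t)bb^t .$$
By (R),
$$\Phi^*\le\Phi(\pi_t)\le(1-t)\Phi(\pi_0)+t\Phi(\pi_1)-t(1-t)\big\{\|E_{\pi_0}z-E_{\pi_1}z\|^2+\kappa|b|^2\big\}.$$
Taking $t=1/2$ shows that the means are Cauchy along every minimizing sequence, so they have a common limit. To get (A.3), let $\pi_0$ run through such a sequence, subtract $\Phi^*$, divide by $t$ and let $t\to0$.

The objectives for $Y$ and $Y'$ differ by $-4\langle Y-Y',E_\pi z\rangle$ plus a constant. Apply (A.3) for each objective along a minimizing sequence of the other, and add the two inequalities. This gives
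$$2\|\zeta-\zeta'\|^2+2\kappa|B-B'|^2\le4\langle Y-Y',\zeta-\zeta'\rangle\le2\|Y-Y'\|^2+2\|\zeta-\zeta'\|^2 .\qquad\square$$

The map $(\theta,z)\mapsto(c\theta+b,cz+Xb)$ preserves the candidates. It multiplies $\Phi$ by $c^2$ when $Y$ is replaced by $cY+Xb$. Mixture fits are therefore regression and scale equivariant.

**Proof of Theorem 1:** Let $v$ have at most $k$ nonzero entries. Since $\hat\theta(Y+tv)$ is bounded in $t$, continuity gives
$$\hat\theta(v)=\lim_{t\to\infty}\hat\theta(v+Y/t)=\lim_{t\to\infty}\hat\theta(tv+Y)/t=0 .$$
Hence $\hat\theta(Xb+v)=b$ for all $b$.

Let $b$ and $I$ attain $\lambda_k$, and split the complement of $I$ into sets $I_1,I_2$ of size $k$. Let $Y$ equal $Xb$ on $I_1$ and zero elsewhere. Let $Y'$ equal zero on $I_2$ and $Xb$ elsewhere. Then $\hat\theta(Y)=0$, $\hat\theta(Y')=b$ and $\|Y-Y'\|=\lambda_k$. So $L\ge1/\lambda_k$.

Conversely, two candidates share at least $n-2k$ fitted indices, so $\|z-z'\|\ge\lambda_k|\theta-\theta'|$. Averaging the square over two independent draws from $\pi$ gives
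$$E_\pi\|z-E_\pi z\|^2\ge\Gamma(\mathrm{Cov}_\pi\theta).$$
Thus $\Phi\ge0$, and Lemma 1 yields $L=1/\lambda_k$.

If $(\theta,Y)$ is itself a candidate, the point mass at it has $\Phi=0$, so the fit is $\theta$. Now let $Y'$ arise from $Y$ by replacing $k$ entries. It lies within $\|Y\|$ of a vector with at most $k$ nonzero entries, whose fit is zero. Hence $|\hat\theta(Y')|\le\|Y\|/\lambda_k$. $\square$

**Proof of Corollary 1:** Put $n-2k$ carriers close to one point, keeping the design in general position. Since $p\ge2$, this makes $\lambda_k$ arbitrarily small. $\square$

To prove Theorem 2 we need two more lemmas. In expressions such as $E_\pi Q_t(y-x^t\theta)^2$, the quantile is computed under $H$ for each fixed $\theta$.

**Lemma 2.** *Let $H$ satisfy (G), and write $s=s(H)$. Then $E\omega\ge1/2$, and there is a $\theta_H$ with $Q_{a_2}(y-x^t\theta_H)\le s/\delta$. If $\omega(Z,H)>0$, the following hold for every $\tau$.*

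*(i) For $g_9\le t\le g_3$ and positive semidefinite $V$,*
$$C^{-1}\lambda^2\operatorname{tr}V\le A_t(\operatorname{diag}XVX^t)\le C\operatorname{tr}V .$$
*Moreover, $\Gamma_\tau$ satisfies (R) with $\kappa=\lambda^4/C$.*

*(ii) The infimum $\Phi^*_\tau$ satisfies $|\Phi^*_\tau|\le Cs^2$. Along a minimizing sequence, the upper limits of $E_\pi\|Y-z\|^2$, $\Gamma_\tau(\mathrm{Cov}_\pi\theta)$ and $E_\pi Q_{a_6}(y-x^t\theta)^2$ are at most $Cs^2$.*

*(iii) For every $\theta_0$, both $|B_\tau(Z)-\theta_0|$ and the upper limit of $(E_\pi|\theta-\theta_0|^2)^{1/2}$ are at most*
$$C\lambda^{-1}\{s+Q_{a_3}(y-x^t\theta_0)\}.$$

**Proof of Lemma 2:** Since $\chi(v)=\int_1^21\{|v|\le u\}\,du$, every $D_\tau$ is bounded by the discrepancy over slabs. By the choice of $m$ and Markov's inequality, $\omega=1$ with probability at least 1/2.

The function $\theta\mapsto Q_{a_2}(y-x^t\theta)$ is lower semicontinuous, and its sublevel sets are bounded by (A.2) and (G). Let $\theta_H$ be a minimizer. By (A.2) the minimum is at most $\delta^{-1}\inf_\theta A_{a_1}(y-x^t\theta)\le s/\delta$.

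Now let $\omega>0$. As $D_\tau$ is nondecreasing in $\tau$, we have $D_0<\delta$. Take $U$ and $\ell$ from (3.2) with $\tau=0$, and let $\tilde U$ be the vector of values of $U$ on $Z$. From $1\{|v|\le1\}\le\chi(v)\le1\{|v|\le2\}$ we obtain
$$Q_{t-\delta}(\tilde U)\le2\max\{\ell,Q_t(U)\},\qquad Q_{t-\delta}(U)\le2\max\{\ell,Q_t(\tilde U)\}.$$
Together with $A_t\le Q_t$ and (G), this gives
$$Q_{g_1}(Xb)\le2|b|,\qquad Q_{g_{10}}(Xb)\ge\lambda|b|/2,\tag{A.4}$$
$$Q_{a_3}(Y-X\theta_H)\le S:=2s/\delta,\qquad Q_{a_6}(y-x^t\theta)\le2\max\{s,Q_{a_5}(Y-X\theta)\}.\tag{A.5}$$

(i) For $V=bb^t$ the lower bound follows from (A.2) and (A.4). It extends to all $V$ by superadditivity.

For the upper bound, let $\operatorname{tr}V=1$ and $b\sim N(0,V)$. With probability at least $1-\delta$ we have $|b|\le\delta^{-1/2}$. By (A.4), the expected fraction of indices with $|x_i^tb|\le2\delta^{-1/2}$ is therefore at least $g_2$. An index with $x_i^tVx_i>4\delta^{-3}$ has this property with probability at most $\delta$. So a fraction at least $g_3$ of the indices satisfies $x_i^tVx_i\le4\delta^{-3}$.

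The two bounds give $c_\tau\ge\lambda^2/C$, and then (R).

(ii) Every candidate satisfies
$$\|Y-z\|^2\ge A_{a_4}\big((Y-X\theta)^2\big)\ge\delta\,Q_{a_5}(Y-X\theta)^2.\tag{A.6}$$
Put $b=\theta-\theta_H$. By (A.2), (A.5) and (A.6),
$$Q_{g_8}(Xb)\le S+\delta^{-1/2}\|Y-z\| .$$
Now $\mathrm{Cov}_\pi\theta\le E_\pi bb^t$, $g_8+\tau\le g_6-\tau$ and $g_9+\tau\le g_8$. The definition of $c_\tau$ therefore gives
$$\Gamma_\tau(\mathrm{Cov}_\pi\theta)\le\frac\delta4E_\pi Q_{g_8}(Xb)^2\le\frac12S^2+\frac12E_\pi\|Y-z\|^2 .$$
Hence $\Phi(\pi)\ge\frac12E_\pi\|Y-z\|^2-\frac12S^2$.

On the other hand, (A.5) provides a candidate $(\theta_H,z)$ with $\|Y-z\|\le S$, so $\Phi^*_\tau\le2S^2$. This proves all the claims but the last, which follows from (A.5) and (A.6).

(iii) By (G) and (A.2),
$$\lambda|\theta-\theta_0|\le Q_{a_6}(y-x^t\theta)+Q_{a_3}(y-x^t\theta_0).$$
Now use (ii). $\square$

The objective depends on $\pi$ only through first and second moments. By Carathéodory's theorem a bounded number of atoms suffices, and the same is true in (3.1). So $B_\tau(Z)$ is semialgebraic in $(\tau,Z)$, and hence measurable.

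In the rest of the proof primes refer to $H'$, and $\bar s=\max(s,s')$.

**Lemma 3.** *Let $H$ and $H'$ satisfy (G) with the same $\lambda$, and let $\omega(Z,H)>0$ and $\omega(Z',H')>0$.*

*(i) If $X=X'$, then $|B(Z)-B(Z')|\le C\lambda^{-2}\|Y-Y'\|$.*

*(ii) If $H$ and $H'$ are within total variation distance $\delta$, and $Z$ and $Z'$ differ in $\eta m$ cases, then $|B(Z)-B(Z')|\le C\lambda^{-2}\bar s\sqrt\eta$.*

*(iii) Let $Y=Y'$ and $\rho^2=m^{-1}\sum_i|x_i-x_i'|^2$. If $Q_{1-\alpha}(y)\le\sigma_0$ under both $H$ and $H'$, then $|B(Z)-B(Z')|\le C\lambda^{-3}\sigma_0\sqrt\rho$.*

**Proof of Lemma 3:** Part (i) follows from Lemma 1 and Lemma 2(i).

(ii) By (A.1), $Q_{a_3}(y'-x'^t\theta_H)\le s/\delta$. Lemma 2(iii) then places all the $B_\tau$ and $B'_\tau$ within $C\bar s/\lambda$ of $\theta_H$. This settles the case $\eta\ge\delta$.

Let $\eta<\delta$ and $\tau\le\delta-\eta$. Given a candidate $(\theta,z)$ for $(Z,\tau)$, replace $z_i$ by $Y_i'$ at the changed indices. The result is a candidate for $(Z',\tau+\eta)$. Its residual vector is $Y-z$ with those entries set to zero, so the first two terms of (2.1) do not increase.

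By (A.1), passing from $(X,\tau)$ to $(X',\tau+\eta)$ cannot decrease the numerator in (3.1) or increase the denominator. Nor can it decrease the last factor of $\Gamma_\tau$. So $\Gamma'_{\tau+\eta}\ge\Gamma_\tau$.

Apply (A.3) for $(Z',\tau+\eta)$ to the image of a minimizing sequence for $(Z,\tau)$. Then exchange the roles of the two samples. This gives
$$\kappa|B_\tau-B'_{\tau+\eta}|^2\le\Phi_\tau^*-\Phi'^*_{\tau+\eta},\qquad0\le\Phi'^*_\tau-\Phi^*_{\tau+\eta}.$$
Add these inequalities and integrate. The right side telescopes, so by Lemma 2(ii)
$$\kappa\int_0^{\delta-\eta}|B_\tau-B'_{\tau+\eta}|^2d\tau\le\Big(\int_0^\eta-\int_{\delta-\eta}^\delta\Big)(\Phi^*_\tau+\Phi'^*_\tau)\,d\tau\le C\eta\bar s^2 .$$
Finally,
$$\delta\{B(Z)-B(Z')\}=\int_0^{\delta-\eta}(B_\tau-B'_{\tau+\eta})\,d\tau+\int_{\delta-\eta}^\delta B_\tau\,d\tau-\int_0^\eta B'_\tau\,d\tau .$$
The last two terms together have norm at most $C\eta\bar s/\lambda$. The Cauchy–Schwarz inequality bounds the first.

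(iii) We have $\bar s\le\sigma_0$. By Lemma 2, eventually along a minimizing sequence,
$$E_\pi|\theta|^2\le C\sigma_0^2/\lambda^2,\qquad E_\pi\|Y-z\|^2\le C\sigma_0^2,\qquad\Gamma_\tau(\mathrm{Cov}_\pi\theta)\le C\sigma_0^2 .$$
In particular $|B_\tau|$ and $|B_\tau'|$ are at most $C\sigma_0/\lambda$. This settles the cases $\rho\ge\lambda$ and $\sigma_0=0$.

Let $\rho<\lambda$. In each candidate, replace $z_i=x_i^t\theta$ by $x_i'^t\theta$ at the fitted indices. This moves $z$ by at most $\rho|\theta|$, so the first two terms of (2.1) increase by at most $C\rho\sigma_0^2/\lambda$.

By Minkowski's inequality, $A_t(\operatorname{diag}XVX^t)^{1/2}$ changes by at most $\rho(\operatorname{tr}V)^{1/2}$. By Lemma 2(i) this is a relative change of at most $C\rho/\lambda$. Applying this to each of the three trimmed means in (3.1) gives $\Gamma'_\tau\ge(1-C\rho/\lambda)\Gamma_\tau$. Now (A.3) yields
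$$\kappa|B_\tau-B'_\tau|^2\le\Phi^*_\tau-\Phi'^*_\tau+C\rho\sigma_0^2/\lambda .$$
Add the inequality with the samples exchanged, and average over $\tau$. $\square$

**Proof of Theorem 2:** The weights and $c_\tau$ are invariant under the three kinds of transformations, and the mixture fits are equivariant. So $T$ is equivariant. Part (a) follows from Lemma 2(iii), because $s\le Q_{1-\alpha}(y-x^t\theta)$ for all $\theta$.

For (b)–(d) we couple $H$ and $H'$, and let $(Z,Z')$ consist of $m$ independent draws from the coupling. Write $B=B(Z)$ and $B'=B(Z')$. Suppose that $B$ and $B'$ lie within $R$ of $\theta_H$ whenever their weights are positive. Subtracting $\theta_H$ in (3.3) and using $E\omega\ge1/2$ gives
$$|T(H)-T(H')|\le2E\big[\min(\omega,\omega')\,|B-B'|\big]+4R\,E|\omega-\omega'|.\tag{A.7}$$

To compare the weights, take $U$ and $U'$ as in (3.2) for the same $b$ or $\theta$. Let their lower limits be $\ell$ and $\ell'$, with $\bar\ell=\max(\ell,\ell')>0$. If $\nu'$ is admissible for $U'$, then $\nu=\max(\nu',\ell)$ is admissible for $U$. The function $\chi$ is 1-Lipschitz, and $\chi(uv)-\chi(v)\le2(1-u)$ for $0<u\le1$. Hence
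$$|\chi(U/\nu)-\chi(U'/\nu')|\le\min\{1,|U-U'|/\bar\ell\}+2(\ell-\ell')_+/\bar\ell .\tag{A.8}$$

*Part (b).* Use a coupling under which the two cases differ with probability at most $\varepsilon$. Let $\eta$ be the fraction of the $m$ draws that differ. Then $E\eta\le\varepsilon$. Also $\sqrt\eta\le\eta\sqrt m$, because $\eta m$ is an integer. So
$$E\sqrt\eta\le\min\{\sqrt\varepsilon,\varepsilon\sqrt m\}.$$
With Lemma 3(ii), this bounds the first term of (A.7) as required. As in that lemma we may take $R=C\bar s/\lambda$, so assume $\bar s>0$.

By (A.1),
$$\inf_\theta A_t(y'-x'^t\theta)\le\inf_\theta A_{t+\varepsilon}(y-x^t\theta).$$
Integrate this over $[a_1,a_0-\varepsilon]$, and bound the left side by $\sigma(H')$ on $[a_0-\varepsilon,a_0]$. This gives $s'\le s+\varepsilon\sigma(H')/\delta$. By symmetry,
$$|s-s'|\le\varepsilon\max\{\sigma(H),\sigma(H')\}/\delta .$$

Now use the index $\tau+\varepsilon$ for $H$ and $\tau$ for $H'$. By (A.1), $\ell\le\ell'$ for the first family in (3.2). For the second family, $\ell\le\ell'+|s-s'|$ and $\bar\ell\ge\bar s$. So (A.8) gives
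$$D'_\tau\le D_{\tau+\varepsilon}+\varepsilon+\eta+4|s-s'|/\bar s\qquad(\tau\le\delta-\varepsilon).$$
Integrating over $\tau$, and then exchanging the roles of $H$ and $H'$, we obtain
$$E|\omega-\omega'|\le C\big(\varepsilon+|s-s'|/\bar s\big).$$
The second term of (A.7) is thus at most $C\lambda^{-1}\varepsilon\max\{\sigma(H),\sigma(H')\}$.

*The weights in parts (c) and (d).* In (c) put $w=|y-y'|$. In (d) we may take $\theta=0$, so that $y=y'=e$, and we put $\sigma_0=Q_{1-\alpha}(e)$ and $w=\sigma_0|x-x'|/\lambda$. We claim that
$$|s-s'|\le CEw,\qquad|(y-x^t\theta_H)-(y'-x'^t\theta_H)|\le Cw,\qquad\bar s\,|U-U'|\le Cw\bar\ell .\tag{A.9}$$

In (c) this is immediate. In (d), (G) and (A.2) give for every $\theta$
$$\lambda|\theta|\le Q_{a_8}(y-x^t\theta)+\sigma_0\le\delta^{-1}A_{a_7}(y-x^t\theta)+\sigma_0 ,$$
and the same holds under $H'$. We draw three consequences.

- The infima that define $s$ and $s'$ may be restricted to $|\theta|\le C\sigma_0/\lambda$. This gives the first claim.
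- We have $|\theta_H|\le C\sigma_0/\lambda$, which gives the second claim.
- For the second family in (3.2), $\lambda|\theta|\le C\ell+\sigma_0\le C\sigma_0\bar\ell/\bar s$, because $\bar s\le\sigma_0$ and $\bar s\le\bar\ell$. This gives the third claim for that family.

For the first family, the third claim follows from $\ell\ge\delta\lambda|b|/4$ and $\bar s\le\sigma_0$. This proves (A.9).

With the same $\tau$ for both distributions, $|\ell-\ell'|\le E|U-U'|$ for the first family. For the second, $|\ell-\ell'|\le|s-s'|+E|U-U'|$. So (A.8) and (A.9) give
$$E|\omega-\omega'|\le\min\{1,CEw/\bar s\}.$$
By (A.9), (A.2) and Markov's inequality, $Q_{a_3}(y'-x'^t\theta_H)\le C(s+Ew)$. By Lemma 2(iii) we may therefore take $R=C(\bar s+Ew)/\lambda$. The second term of (A.7) is then at most $C\lambda^{-1}Ew$, also when $\bar s=0$.

*Part (c).* Since $\|v\|\le m^{-1/2}\sum_i|v_i|$ for $v\in\mathbb R^m$,
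$$E\|Y-Y'\|\le\min\big\{(E|y-y'|^2)^{1/2},\ \sqrt m\,E|y-y'|\big\}.$$
Lemma 3(i) completes the proof.

*Part (d).* If $E|x-x'|^2>1$, use part (a). Otherwise use Lemma 3(iii), together with $E\sqrt\rho\le(E|x-x'|^2)^{1/4}$ and $E|x-x'|\le(E|x-x'|^2)^{1/4}$.

*Breakdown.* Let the original sample have responses bounded by $M$ and satisfy $Q_\gamma(x^tb)\ge\lambda_0|b|$ with $\lambda_0>0$. Let $H$ be the empirical distribution after at most $\alpha n$ replacements. Then $s(H)\le M$. By (A.1), under $H$,
$$Q_{a_6}(y-x^t\theta)\ge\lambda_0|\theta|-M\qquad\text{for all }\theta .$$
If $H\in\mathcal D$, Lemma 2(ii) applies, and its constant does not depend on $\lambda$. Therefore $|T(H)|\le CM/\lambda_0$. Otherwise every LTS solution has $Q_{a_6}(y-x^t\theta)\le M/\sqrt\delta$, and the same bound follows. $\square$

**Proof of Theorem 3:** (a) By Rademacher's theorem, $\hat\theta$ has a Jacobian $J$ at some $Y$. Its columns $J_i$ have norm at most $L/n$, and equivariance gives $JX=I$. Hence
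$$p=\sum_ix_i^tJ_i\le\frac Ln\sum_i|x_i|\le L\sqrt p .$$

(b) We may assume that the expectations are finite. Then $\hat\theta$ is square integrable, as one sees by redrawing the errors one at a time. By equivariance, $\hat\theta$ is the LS estimator plus a function of the LS residuals, and these two terms are independent. So $\operatorname{tr}\mathrm{Cov}(\hat\theta)\ge p/n$. The Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1) bounds this trace by $\frac12\sum_iE|\hat\theta(Y)-\hat\theta(Y^{(i)})|^2$. $\square$

**Proof of Corollary 2:** By (A.1), every $H$ in the neighborhood satisfies (G) and $\sigma(H)\le Q_{1-\alpha+\varepsilon}(e)$. The neighborhood is convex. Cut the segment from $H$ to $H'$ into $\lceil1/\delta\rceil$ equal pieces, and apply Theorem 2(b) to each.

Under symmetry, $(x,e)$ and $(x,-e)$ have the same distribution. By equivariance $T$ vanishes there, so $T(H_0)=\theta$. $\square$

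**Proof of Corollary 3:** Given the $|e_i|$, the signs of the errors are independent and symmetric, so equivariance gives unbiasedness. For all signs, $\sigma(H)\le Q_{1-\alpha}(e_1,\dots,e_n)$. Theorem 2(b) with $\varepsilon=1/n$ bounds the effect of changing one sign, and the Efron–Stein inequality gives the first claim.

By Theorem 2(c), $v^t\hat\theta$ is a Lipschitz function of the errors, with constant $C\lambda^{-2}/\sqrt n$ for the usual norm on $\mathbb R^n$. The second claim follows from Gaussian concentration (Boucheron et al. 2013, Theorem 5.6). $\square$
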